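\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{upgreek}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divergence}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
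\newtheorem{remark}[theorem]{Remark}

\title{Sharp Tails and Limit Laws for the Score\\ of a Grad-Log-Lipschitz Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{negrea2019} showed that if $\grad\log\pi$ is $L$-Lipschitz on $\RR^k$ and $X\sim\pi$, then the score $\grad\log\pi(X)$ is sub-Gaussian. This work asks how large the score can really be, and which laws its norm can have. For every dimension and every threshold, we find the greatest possible probability that the norm of the score reaches the threshold. The extremal target is unique up to translation, and it is a Huber density rather than a Gaussian. In particular, the norm is below $\sqrt{kL}$ with probability greater than $\sqrt2-1$, and this is the best dimension-free constant. We then classify all high-dimensional limit laws of the quadratic form $(\grad\log\pi)^\top\Lambda(\grad\log\pi)$, centred and scaled as for a Gaussian target, under arbitrary dependence. They are exactly the mixtures of an explicit family of laws on the line, and the family is the same for every shaping matrix $\Lambda$ with no dominant direction.
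\end{abstract}

\section{Introduction}

\subsection{The score \& its possible laws}
The behaviour of many Markov Chain Monte Carlo algorithms at a point $x$ is governed by the size of the score, $\grad\log\pi(x)$, of the target density $\pi$. For Random Walk Metropolis (RWM) with small Gaussian increments of covariance proportional to $\Lambda$, the relevant measure of size is
\begin{equation}\label{eqn:form}
(\grad\log\pi(x))^\top\Lambda\,(\grad\log\pi(x)),
\end{equation}
which is proportional to the variance of the linear term in the log acceptance ratio. Its mean fixes the optimal scaling in \citet{roberts1997} and, for block-I.I.D.\ targets and general shaping matrices, in \citet{negrea2019}. The diffusion limits in those papers are proved by showing that the chain rarely visits points where such quantities are atypical.

\citet{negrea2019} does this assuming only that $\grad\log\pi$ is $L$-Lipschitz, and calls such densities \emph{grad-log-Lipschitz}. The key fact, Lemma 4.15 therein, is that the moment generating function of the score is at most its value for the target $\Nn(0,L^{-1}I)$. This is a necessary condition on the law of the score, and it invites a converse question. \emph{Which laws can the size of the score actually have, and which target makes it most likely to be large?}

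Sub-Gaussianity does not answer this. For example, it allows the score to be uniform on the sphere of radius $\sqrt{kL}$, so it gives no tail bound at or below that level. We will see that a Lipschitz score obeys further constraints, of a geometric kind, and that the Gaussian target is not the worst case at any threshold.

The contributions of this work are that (i) we find the exact worst-case tail of the norm of the score, in every dimension and at every threshold, (ii) we identify the unique extremal target, (iii) we classify the high-dimensional limit laws of \eqref{eqn:form}, with the Gaussian centring and scaling, over all grad-log-Lipschitz targets, and (iv) we show that this classification, and hence the limiting worst-case tail, does not depend on the shaping. No log-concavity, symmetry or product structure is assumed. We also record the elementary description of all score laws when $k=1$. We do not describe all score laws in a fixed dimension $k\geq2$.

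\subsection{Outline of this work}
Subsection \ref{subsec:previous} reviews earlier results, and Subsection \ref{subsec:notation} gives the assumptions and their known consequences. Section \ref{sec:main} states the two main theorems and derives their corollaries. Section \ref{sec:pf-tail} proves the tail bound, by following the minimum of $-\log\pi$ over a growing ball. Section \ref{sec:pf-limit} proves the classification, by treating a gradient step as a change of variables. Two routine proofs are in Appendix \ref{app}.

\subsection{Previous work}\label{subsec:previous}
The original optimal scaling theorem of \citet{roberts1997} imposes moment conditions on the score in addition to Lipschitz continuity. \citet{negrea2019} shows that those conditions are redundant, by way of the sub-Gaussian bound above.

Concentration of the score has since become a standard tool in the complexity theory of sampling. \citet{lee2020} prove a sub-exponential tail bound for its norm when $\pi$ is also log-concave. \citet[Theorem 1.2]{altschuler2024} obtain sub-Gaussianity with the optimal proxy variance from a gradient-entropy inequality, without log-concavity. Combined with the argument of \citet{hsu2012} for quadratic forms, sub-Gaussianity gives
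\begin{equation}\label{eqn:chernoff}
\PP\bigl(\norm{\grad\log\pi(X)}\geq t\sqrt L\bigr)\leq (t^2/k)^{k/2}e^{-(t^2-k)/2},\qquad t>\sqrt k .
\end{equation}
This has the correct exponent, but it is never attained. We are not aware of earlier work identifying the worst-case tail or the possible limit laws.

For a log-concave density, the law of the negative score is called the moment measure. \citet{cordero2015} characterise these laws when there is no bound on the Hessian, and \citet{fathi2019} shows that the Hessian provides a Stein kernel for them. Our Proposition \ref{prop:line} is essentially the one-dimensional case of these ideas. Remark \ref{rem:sphere} shows that its obvious extension to $k\geq 2$ is false.

The extremal densities are the spherically symmetric versions of those of \citet{huber1964}, which arose as minimisers of Fisher information over contamination neighbourhoods. In Lemma \ref{lem:volume} we use the contact-set argument of the Alexandrov--Bakelman--Pucci method (see \citealp{cabre2008}), with a Jacobian bound of the type in \citet{heintze1978}. The identity in Lemma \ref{lem:tilt} has the same form as the time-change formula of \citet{basrak2009} in extreme value theory.

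\subsection{Notation and Definitions}\label{subsec:notation}
Let $\pi=e^{-V}$ be a positive probability density on $\RR^k$, and let $X\sim\pi$. Write
\[
S=\grad V=-\grad\log\pi,\qquad R=\norm{S},\qquad H=\grad^2V .
\]
Inside $\EE$ and $\PP$ these functions are evaluated at $X$. The sign of $S$ is immaterial here, and we also call $S$ the score. For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ is the Frobenius norm. The standard normal distribution function is $\Phi$, and $\uppi=3.14\ldots$

\begin{assumption*}[\textbf{A1}] The score $S$ is $L$-Lipschitz. \end{assumption*}

The tail bound needs only the following weaker, one-sided condition.

\begin{assumption*}[\textbf{A0}] The score $S$ is locally Lipschitz, and $V(x)-L\norm{x}^2/2$ is concave. \end{assumption*}

Under (A0), $H$ exists and is symmetric almost everywhere, and $H\preceq LI$. Replacing $X$ by $\sqrt L X$ divides the score by $\sqrt L$, so \emph{we take $L=1$ unless $L$ is displayed}.

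\begin{proposition}[Known consequences of (A0)]\label{prop:known}
Assume (A0).
\begin{enumerate}[label=(\alph*)]
\item $V(x)\to\infty$ as $\norm x\to\infty$. Hence the set $K$ of global minimisers of $V$ is non-empty and compact.
\item $\EE\exp(h^\top S)\leq\exp(\norm h^2/2)$ for all $h\in\RR^k$.
\item If $0\preceq M\preceq I/2$, then $\EE\exp\bigl(\tfrac12(S^\top MS-\tr M)\bigr)\leq\exp\bigl(\tfrac12\norm M_F^2\bigr)$.
\item If $F:\RR^k\to\RR^k$ is locally Lipschitz, and $(1+R)\norm F$ and $\divergence F$ are $\pi$-integrable, then $\EE[S^\top F]=\EE[\divergence F]$.
\end{enumerate}
\end{proposition}

\begin{definition}[Huber densities]
For $t>0$, let $V_t(\rho)=\int_0^\rho (t\wedge v)\,dv$. The Huber density with threshold $t$ is the density on $\RR^k$ proportional to $\exp(-V_t(\norm x))$. Set
\[
A_k(t)=\int_t^\infty\rho^{k-1}e^{t^2/2-t\rho}\,d\rho,\qquad
B_k(t)=\int_0^t\rho^{k-1}e^{-\rho^2/2}\,d\rho,\qquad
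h_k(t)=\frac{A_k(t)}{A_k(t)+B_k(t)} .
\]
\end{definition}

The score of the Huber density is the nearest-point projection onto the ball of radius $t$. Thus this density satisfies (A1), and under it $\PP(R\geq t)=\PP(R=t)=h_k(t)$.

\section{Main Results}\label{sec:main}

\subsection{The Worst-Case Tail in Every Dimension}

\begin{theorem}[Huber densities have the heaviest score tails]\label{thm:tail}
If $\pi$ satisfies (A0) on $\RR^k$, and in particular if it satisfies (A1), then for every $t>0$
\[
\PP\bigl(\norm{\grad\log\pi(X)}\geq t\sqrt L\bigr)\leq h_k(t).
\]
Equality holds if and only if the density of $\sqrt L X$ is a translate of the Huber density with threshold $t$.
\end{theorem}

Section \ref{sec:pf-tail} is devoted to the proof.

\begin{corollary}[Blocks and matched shapings]
Assume (A0). If $P$ is an orthogonal projection of rank $j\geq1$, then $\PP(\norm{PS}\geq t)\leq h_j(t)$. If $\Lambda\succ0$ and $H\preceq\Lambda^{-1}$ almost everywhere, then $\PP(S^\top\Lambda S\geq t^2)\leq h_k(t)$.
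\end{corollary}
\begin{proof}
Given $(I-P)X$, the conditional density of $PX$ satisfies (A0) and has score $PS$. This gives the first claim. For the second, apply Theorem \ref{thm:tail} to $\Lambda^{-1/2}X$.
\end{proof}

The high-dimensional behaviour of $h_k$ is described by the function
\[
h_\infty(u)=\frac{\sqrt2\,e^{u^2}\Phi(-2u)}{\Phi(\sqrt2\,u)+\sqrt2\,e^{u^2}\Phi(-2u)},\qquad u\in\RR .
\]

\begin{corollary}[Explicit bounds]\label{cor:explicit}
Assume (A0), and let $t>0$.
\begin{enumerate}[label=(\alph*)]
\item $\PP(R<t)\geq1-h_k(t)\geq e^{-t^2}t^{2k}/k!$, and the ratio of the last two terms tends to $1$ as $t\to0$.
\item $h_k(t)<h_\infty\bigl(\frac{t^2-k}{2t}\bigr)$. If $k\to\infty$ and $\frac{t_k^2-k}{2t_k}\to u\in\RR$, then $h_k(t_k)\to h_\infty(u)$.
\item $\PP(R<\sqrt k)>\sqrt2-1$, and no larger constant is valid in all dimensions.
\end{enumerate}
\end{corollary}
\begin{proof}
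(a) We have $B_k(t)\geq e^{-t^2/2}t^k/k$. Since $V_t(\rho)\geq t\rho-t^2/2$, we also have $A_k(t)+B_k(t)\leq e^{t^2/2}(k-1)!\,t^{-k}$. Both bounds are asymptotic equalities as $t\to0$.

(b) Put $u=(t^2-k)/(2t)$. Substituting $\rho=te^{y/t}$ in $A_k$ and $\rho=te^{-y/t}$ in $B_k$ gives
\begin{equation}\label{eqn:odds}
\frac{A_k(t)}{B_k(t)}
=\frac{\int_0^\infty\exp\bigl(-2uy-\int_0^y(y-v)e^{v/t}dv\bigr)dy}{\int_0^\infty\exp\bigl(2uy-2\int_0^y(y-v)e^{-2v/t}dv\bigr)dy}
<\frac{\int_0^\infty e^{-2uy-y^2/2}dy}{\int_0^\infty e^{2uy-y^2}dy}
=\frac{h_\infty(u)}{1-h_\infty(u)} .
\end{equation}
In the stated limit $t_k\to\infty$, and dominated convergence applies to both integrals. For the denominator, note that $2\int_0^y(y-v)e^{-2v/t}dv$ is increasing in $t$, and is asymptotic to $ty$ as $y\to\infty$.

(c) Take $t=\sqrt k$ in (b), and note that $h_\infty(0)=2-\sqrt2$.
\end{proof}

For fixed $k$ and $t\to\infty$, $h_k(t)$ is asymptotic to the tail of the $\chi_k$ distribution, so it improves \eqref{eqn:chernoff} by a factor of order $t^2$. In the limit of part (b), the bound \eqref{eqn:chernoff} becomes $e^{-u^2}$ for $u>0$, while $h_\infty(u)\sim e^{-u^2}/(2\sqrt\uppi\,u)$ as $u\to\infty$. For small $t$ the Gaussian is far from extremal: it has $\PP(R<t)$ of order $t^k$, and the worst case has order $t^{2k}$.

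\subsection{What Integration by Parts Can Detect}
On the line, integration by parts accounts for every constraint on the score.

\begin{proposition}[Score laws in dimension one]\label{prop:line}
A probability measure $\nu\neq\delta_0$ on $\RR$ is the law of $S(X)$ for a density on $\RR$ satisfying (A1) if and only if it has mean zero and
\begin{equation}\label{eqn:line}
\nu(ds)\geq\Bigl(\int_{(s,\infty)}v\,\nu(dv)\Bigr)ds .
\end{equation}
The density can always be taken to be log-concave.
\end{proposition}

The proof is in Appendix \ref{app}.

\begin{remark}[Bounded Stein kernels do not suffice when $k\geq2$]\label{rem:sphere}
A Stein kernel for a random vector $W$ is a matrix field $\tau$ such that $\EE[W^\top F(W)]=\EE\tr(\tau(W)DF(W))$ for smooth test fields $F$. Condition \eqref{eqn:line} says that $\nu$ has a Stein kernel between $0$ and $1$. Now let $k\geq2$, and let $W$ be uniform on the sphere of radius $\rho\in(0,\sqrt{k-1}]$. By the divergence theorem on the sphere, $W$ has the Stein kernel $(\rho^2I-WW^\top)/(k-1)$, which lies between $0$ and $I$. However, by Corollary \ref{cor:explicit}(a), the law of $W$ is not even a weak limit of score laws satisfying (A1), for any fixed $L$.
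\end{remark}

\subsection{All High-Dimensional Limit Laws, for Any Shaping}
Fix a sequence of non-zero, symmetric, positive semidefinite matrices $\Lambda_n\in\RR^{k_n\times k_n}$.

\begin{assumption*}[\textbf{A2}] No direction is dominant: $\norm{\Lambda_n}/\norm{\Lambda_n}_F\to0$. \end{assumption*}

This holds for $\Lambda_n=I_n$, and for the block shapings $I_n\otimes\Lambda$ of \citet{negrea2019}. Given a target $\pi_n$ on $\RR^{k_n}$ with score $S_n$, and $X_n\sim\pi_n$, define
\[
U_n=\frac{S_n(X_n)^\top\Lambda_nS_n(X_n)-\tr\Lambda_n}{2\norm{\Lambda_n}_F} .
\]
For standard Gaussian targets, $U_n$ converges in law to $\Nn(0,1/2)$. In general we regard $U_n$ as taking values in the compact space $[-\infty,\infty]$, so that every sequence of targets has subsequential limit laws.

\begin{definition}[Profiles]
A profile is a $1$-Lipschitz function $g:\RR\to\RR$ such that $g(y)\leq y$ for all $y$, and such that
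\[
p_g(y)=\exp\Bigl(-\frac{y^2}2-\int_0^yg(v)\,dv\Bigr)
\]
is integrable. Let $\nu_g$ be the law of $g(Y)$ when $Y$ has density proportional to $p_g$. Let $\Gg\subset C(\RR)$ be the set of profiles, with the topology of locally uniform convergence. Let $\Mm$ be the set of probability measures of the form
\[
\alpha\,\delta_{-\infty}+\int_\Gg\nu_g\,\mu(dg),
\]
where $\alpha\in[0,1]$ and $\mu$ is a Borel measure on $\Gg$ of mass $1-\alpha$.
\end{definition}

The profile $g(y)=y-c$, for $c\geq0$, gives $\nu_g=\Nn(-c/2,1/2)$. The profile $g(y)=y\wedge u$ gives a law with an atom at $u$. By the last equality in \eqref{eqn:odds}, that atom has mass $h_\infty(u)$.

\begin{theorem}[Classification of limit laws]\label{thm:limit}
Let $(\Lambda_n)$ satisfy (A2).
\begin{enumerate}[label=(\alph*)]
\item If every $\pi_n$ satisfies (A1) with $L=1$, then every subsequential limit law of $U_n$ belongs to $\Mm$.
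\item For every $\nu\in\Mm$ there are densities $\pi_n$, satisfying (A1) with $L=1$, for which $U_n$ converges in law to $\nu$.
\end{enumerate}
\end{theorem}

Section \ref{sec:pf-limit} is devoted to the proof. Informally, when $\Lambda_n=I_n$, the profile $g$ describes a spherically symmetric potential whose slope at radius $\sqrt n+y$ is $\sqrt n+g(y)$. In this sense, no dependence structure and no shaping satisfying (A2) produces a limit that mixtures of spherically symmetric targets do not already produce.

Since $\Mm$ does not depend on the shaping, the spherical tail bound transfers to ellipsoids.

\begin{corollary}[The limiting worst-case tail is universal]\label{cor:universal}
Let $(\Lambda_n)$ satisfy (A2). For every $u\in\RR$,
\[
\lim_{n\to\infty}\ \sup_{\pi_n}\ \PP\Bigl(S_n(X_n)^\top\Lambda_nS_n(X_n)\geq L\tr\Lambda_n+2uL\norm{\Lambda_n}_F\Bigr)=h_\infty(u),
\]
where the supremum is over all densities on $\RR^{k_n}$ satisfying (A1).
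\end{corollary}
\begin{proof}
Take $L=1$ and let $\nu\in\Mm$. By Theorem \ref{thm:limit}(b), $\nu$ is a limit law for the shapings $I_n$. Theorem \ref{thm:tail} and Corollary \ref{cor:explicit}(b), with $t_n^2=n+2v\sqrt n$, then give $\nu((v,\infty])\leq h_\infty(v)$ for all $v$. Letting $v\uparrow u$ gives $\nu([u,\infty])\leq h_\infty(u)$. By Theorem \ref{thm:limit}(a) and the portmanteau theorem, the upper limit in the statement is at most $h_\infty(u)$.

For the lower limit, apply Theorem \ref{thm:limit}(b) to the profile $y\wedge v$ with $v>u$, and let $v\downarrow u$.
\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:pf-tail}

\subsection{Definitions}
Assume (A0) with $L=1$. For $z\in\RR^k$ and $l\geq0$, let
\[
m_z(l)=\min_{\norm v\leq1}V(z+lv),\qquad r_z(l)=-m_z'(l+).
\]
Thus $m_z(l)$ is the minimum of $V$ over the closed ball of radius $l$ about $z$, and $r_z(l)$ is its rate of decrease. The proof has two ingredients. Each $m_z$ inherits the curvature bound of $V$, which gives a one-dimensional inequality for every $z$. The map from $z$ to the minimiser has controlled volume distortion, which lets us integrate those inequalities over $z$.

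On the open set $\{R>0\}$, let $N=S/R$, and let $H_\perp$ be the restriction of the quadratic form $H$ to $N^\perp$. For $l>0$ define
\[
\zeta_l(x)=x+lN(x),\qquad E_l=\bigl\{x:\ R(x)>0,\ V(x)=m_{\zeta_l(x)}(l)\bigr\}.
\]
The map $\zeta_l$ is locally Lipschitz on $\{R>0\}$. Since $(z,l)\mapsto m_z(l)$ is continuous, $E_l$ is a Borel set.

\begin{lemma}[Minima over growing balls]\label{lem:balls}
Fix $z\in\RR^k$.
\begin{enumerate}[label=(\alph*)]
\item The function $m_z$ is locally Lipschitz. The function $r_z$ is well defined, non-negative and right-continuous, and $l+r_z(l)$ is non-decreasing. Moreover $r_z(0)=R(z)$, and $r_z(l)=0$ for $l\geq\dist(z,K)$.
\item If $m_z$ is differentiable at $l>0$ and $r_z(l)>0$, then there is an $x\in E_l$ with $\zeta_l(x)=z$, $V(x)=m_z(l)$ and $R(x)=r_z(l)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $m_z$ is non-increasing, and it is locally Lipschitz because $V$ is. For $\norm v\leq1$, the function $l\mapsto V(z+lv)-l^2/2$ is concave. Hence $m_z(l)-l^2/2$ is concave, which gives the existence, right-continuity and monotonicity claims. Finally, $m_z(l)=V(z)-lR(z)+o(l)$ as $l\downarrow0$, and $m_z(l)=\min V$ once the ball meets $K$.

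(b) Let $x=z+lv$ be a minimiser. The function $l'\mapsto V(z+l'v)$ lies above $m_z$ and touches it at $l$, so $r_z(l)=-v^\top S(x)$. In particular $S(x)\neq0$. The first-order condition for a minimum over the ball then forces $v=-N(x)$, and the claims follow.
\end{proof}

\subsection{A Volume Comparison}

\begin{lemma}[Volume distortion of the minimiser]\label{lem:volume}
Let $f:[0,\infty)\to[0,\infty)$ be Borel, with $f(0)=0$. For almost every $l>0$,
\begin{align*}
\int_{\RR^k}f(r_z(l))\,e^{-m_z(l)}\,dz
&\leq\EE\Bigl[f(R)\det\Bigl(I+\frac lRH_\perp\Bigr);\ X\in E_l\Bigr]\\
&\leq\EE\Bigl[f(R)\Bigl(1+\frac lR\Bigr)^{k-1};\ R>0\Bigr].
\end{align*}
If the last two terms are finite and equal, then $H_\perp=I$ almost everywhere on $\{f(R)>0\}$. (When $k=1$ the determinant is $1$ and this last statement is empty.)
\end{lemma}
\begin{proof}
By Fubini's theorem, for almost every $l$, the function $m_z$ is differentiable at $l$ for almost every $z$. For such $l$ and $z$, Lemma \ref{lem:balls}(b) gives
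\[
f(r_z(l))\,e^{-m_z(l)}\leq\sum_{x\in E_l\cap\zeta_l^{-1}(z)}f(R(x))\,\pi(x).
\]
By the area formula \citep[Theorem 3.2.5]{federer1969}, the integral of the right side over $z$ is $\int_{E_l}f(R)\,\abs{\det D\zeta_l}\,\pi\,dx$. Almost everywhere on $\{R>0\}$,
\[
D\zeta_l=I+\frac lR(I-NN^\top)H .
\]
This matrix is block triangular with respect to $\RR N\oplus N^\perp$, with diagonal blocks $1$ and $I+(l/R)H_\perp$.

Let $x\in E_l$ be a point where $H$ exists and is symmetric, and let $e\perp N(x)$ be a unit vector. The curve $c(\alpha)=x+l(1-\cos\alpha)N(x)+l(\sin\alpha)e$ lies on the sphere of radius $l$ about $\zeta_l(x)$. Therefore
\[
0\leq V(c(\alpha))-V(x)=\frac{\alpha^2}2\bigl(lR(x)+l^2e^\top H(x)e\bigr)+o(\alpha^2).
\]
Together with $H\preceq I$, this shows that
\[
0\preceq I+\frac lRH_\perp\preceq\Bigl(1+\frac lR\Bigr)I\qquad\text{almost everywhere on }E_l .
\]
Both inequalities follow. The determinant reaches its upper bound only when $H_\perp=I$, which gives the last statement.
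\end{proof}

\subsection{A One-Dimensional Inequality}
Fix $t>0$. Let $\theta:[0,\infty)\to[0,1]$ be continuously differentiable on $[0,t]$, with $\theta(0)=0$, $\theta'>0$ on $(0,t)$, and $\theta=1$ on $[t,\infty)$. Define the non-negative function
\begin{equation}\label{eqn:f}
f(r)=\bigl(\theta'(r)+(t-r)\theta(r)\bigr)\one_{\{0<r<t\}} .
\end{equation}

\begin{lemma}[Inequality along one family of balls]\label{lem:needle}
For every $z\in\RR^k$,
\[
\theta(R(z))\,\pi(z)\leq\int_0^\infty f(r_z(l))\,e^{-tl-m_z(l)}\,dl .
\]
If equality holds, then $r_z(l)=t\wedge(\dist(z,K)-l)_+$ for all $l\geq0$.
\end{lemma}
\begin{proof}
Write $r=r_z$ and $m=m_z$. Let $C$ be the Lipschitz constant of $\theta$. By Lemma \ref{lem:balls}(a), the function $\theta(r(l))+Cl$ is non-decreasing and right-continuous. So $\theta\circ r$ has locally bounded variation, and the singular part $\sigma$ of its derivative, including any jumps, is a non-negative measure. The absolutely continuous part has density $\theta'(r)r'\one_{\{0<r<t\}}$, because $r'=0$ almost everywhere on $\{r=0\}$ and on $\{r=t\}$.

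The function $\theta(r(l))e^{-tl-m(l)}$ equals $\theta(R(z))\pi(z)$ at $l=0$, and it vanishes for large $l$. Integrating its derivative, and using $m'=-r$ almost everywhere, we obtain
\begin{align*}
&\int_0^\infty f(r)e^{-tl-m}\,dl-\theta(R(z))\pi(z)\\
&\qquad=\int_0^\infty e^{-tl-m}\Bigl(\sigma(dl)+\theta'(r)(1+r')\one_{\{0<r<t\}}\,dl+(r-t)_+\,dl\Bigr).
\end{align*}
Since $r'\geq-1$, all three terms are non-negative. This proves the inequality.

If equality holds, all three terms vanish. Then $r\leq t$ everywhere, by right-continuity, and $\theta\circ r$ is absolutely continuous and non-increasing. On $[0,t]$ the map $\theta$ is a homeomorphism onto its image, and on $(0,t)$ it is a diffeomorphism. Hence $r$ is continuous and non-increasing, and it is affine with slope $-1$ on the interval where $0<r<t$. So $r(l)=t\wedge(\rho-l)_+$ for some $\rho\geq0$. This $\rho$ is the first $l$ at which $m$ takes its final value $\min V$, so $\rho=\dist(z,K)$.
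\end{proof}

\subsection{The Tail Bound}
For $r>0$ let
\begin{align*}
a(r)&=\int_0^\infty e^{-tl}\Bigl(1+\frac lr\Bigr)^{k-1}dl=r^{1-k}e^{tr}\int_r^\infty\rho^{k-1}e^{-t\rho}\,d\rho,\\
b(r)&=r\int_0^1v^{k-1}e^{r^2(1-v^2)/2}\,dv=r^{1-k}e^{r^2/2}B_k(r).
\end{align*}
Integrating Lemma \ref{lem:needle} over $z$ and applying Lemma \ref{lem:volume} gives
\begin{equation}\label{eqn:master}
\EE\,\theta(R)\leq\EE\bigl[f(R)\,a(R);\ 0<R<t\bigr].
\end{equation}

It remains to choose $\theta$. From the first expression for each function, $1/a$ and $b$ extend smoothly to $[0,t]$, the function $1/a$ is non-decreasing, $b(0)=0$, and $b'>0$. From the second expressions, $c:=a(t)/b(t)$ equals $A_k(t)/B_k(t)$, and
\[
a'+\frac{k-1}ra=ta-1,\qquad b'+\Bigl(\frac{k-1}r-r\Bigr)b=1 .
\]
Take $\theta=cb/a$ on $[0,t]$ and $\theta=1$ on $[t,\infty)$. This choice has the required properties, and on $(0,t)$
\[
fa-\theta=\theta'a+(ta-1)\theta-r\theta a=(\theta a)'+\Bigl(\frac{k-1}r-r\Bigr)\theta a=c .
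\]
In particular both sides of \eqref{eqn:master} are finite. Subtracting $\EE[\theta(R);\,0<R<t]$ from each side gives
\begin{equation}\label{eqn:final}
\PP(R\geq t)\leq c\,\PP(0<R<t)\leq c\,\bigl(1-\PP(R\geq t)\bigr).
\end{equation}
Hence $\PP(R\geq t)\leq c/(1+c)=h_k(t)$.

\subsection{The Case of Equality}
Translates of the Huber density attain the bound. Conversely, suppose that $\PP(R\geq t)=h_k(t)$, so that every inequality used above is an equality. From \eqref{eqn:final}, the set $\{R=0\}$ is null. From Lemma \ref{lem:volume}, $H_\perp=I$ almost everywhere on $\{0<R<t\}$. From Lemma \ref{lem:needle},
\begin{equation}\label{eqn:web}
R(z)=t\wedge\dist(z,K),\qquad V(z)=\min V+V_t(\dist(z,K))
\end{equation}
for almost every $z$, and hence for every $z$ by continuity.

On the open set $\Omega=\{\dist(\cdot,K)<t\}$ we therefore have $V-\min V=\norm S^2/2$. Differentiating gives $HS=S$ almost everywhere on $\Omega$. Combined with $H_\perp=I$, this gives $H=I$ almost everywhere on $\Omega$. So $S(x)-x$ is constant on each component of $\Omega$, and each component contains at most one point of $K$. Distinct points of the compact set $K$ are thus at least $2t$ apart, so $K$ is finite.

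If $K$ had more than one point, then by \eqref{eqn:web} $V$ would fail to be differentiable at the midpoint of a closest pair. So $K$ is a single point, and \eqref{eqn:web} says that $\pi$ is a translate of the Huber density. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{sec:pf-limit}

\subsection{Definitions}
We suppress the index $n$ and normalise so that $\norm\Lambda_F=1$. Then $\eps:=\norm\Lambda\to0$, $k\geq\eps^{-2}\to\infty$, and $\tr\Lambda\leq\sqrt k$. For a density satisfying (A1) with $L=1$, define the following functions of $x\in\RR^k$:
\[
v=\Lambda S,\qquad U=\tfrac12(S^\top\Lambda S-\tr\Lambda),\qquad D=\tr\bigl(\Lambda(I-H)\bigr)\geq0,\qquad Y=U+D .
\]
For $l\in\RR$, define the gradient step $T_l$ and the path $\Gamma_x\in C(\RR)$ by
\[
T_lx=x+l\,v(x),\qquad\Gamma_x(l)=U(x)+\bigl(S(T_lx)-S(x)\bigr)^\top v(x).
\]
The path $\Gamma_x$ is $\norm{v(x)}^2$-Lipschitz, and $\Gamma_x(0)=U(x)$. In the limit it will be a profile viewed from the position $Y$. Finally, for $\Gamma\in C(\RR)$ and $y\in\RR$, let
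\[
\sigma_l\Gamma=\Gamma(\cdot+l),\qquad w_l(\Gamma,y)=\exp\Bigl(-ly-\frac{l^2}2-\int_0^l\Gamma(s)\,ds\Bigr).
\]
Direct expansion shows that
\begin{equation}\label{eqn:cocycle}
w_{l+s}(\Gamma,y)=w_l(\Gamma,y)\,w_s(\sigma_l\Gamma,y+l).
\end{equation}

\subsection{Passing to the Limit}

\begin{lemma}[Tightness]\label{lem:tight}
The triples $(U(X),\Gamma_X-U(X),D(X))$ are tight in $[-\infty,\infty]\times C(\RR)\times[0,\infty]$. Under any limit law, almost surely, $U<\infty$, the path is $1$-Lipschitz, and $D<\infty$ on $\{U>-\infty\}$. Moreover $\PP(\norm v>1+\eta)\to0$ for every $\eta>0$.
\end{lemma}
\begin{proof}
Apply Proposition \ref{prop:known}(c) with $M=\Lambda$ and with $M=\Lambda^2/\eps$. Both matrices have operator norm $\eps$ and Frobenius norm at most $1$. So once $\eps\leq1/2$,
\[
\EE e^{U}\leq e^{1/2},\qquad\EE\exp\Bigl(\frac{\norm v^2-1}{2\eps}\Bigr)\leq e^{1/2}.
\]
With the Arzel\`a--Ascoli theorem, these bounds give every claim except the one about $D$. By Jensen's inequality they also give $\EE\norm v^2\leq2$.

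Let $\chi\in C^1_c(\RR)$ be non-negative. Since $\grad U=Hv$, Proposition \ref{prop:known}(d) with $F=\chi(U)v$ gives
\[
\EE\bigl[\chi(U)(2U+D)\bigr]=\EE\bigl[\chi'(U)\,v^\top Hv\bigr]\leq2\sup\abs{\chi'} .
\]
So $\EE[\chi(U)D]$ is bounded in $n$, and the claim about $D$ follows from Fatou's lemma.
\end{proof}

Given a subsequential limit law of $U$, pass to a further subsequence along which the triples converge. In the limit, let $Q$ be the law of $(\Gamma,Y)$ restricted to the event $\{U>-\infty\}$. It is a sub-probability measure on $C(\RR)\times\RR$, under which $\Gamma$ is $1$-Lipschitz and $Y\geq\Gamma(0)=U$.

\begin{lemma}[A gradient step shifts the path]\label{lem:tilt}
For every $l\geq0$ and every Borel function $F\geq0$ on $C(\RR)$,
\begin{equation}\label{eqn:tilt}
\int F(\sigma_l\Gamma)\,w_l(\Gamma,Y)\,dQ=\int F(\Gamma)\,dQ .
\end{equation}
\end{lemma}
\begin{proof}
Fix $l\geq0$. The field $v$ is $\eps$-Lipschitz, so $T_l$ is a bi-Lipschitz bijection of $\RR^k$ once $l\eps<1$. For every bounded Borel $G$, a change of variables gives
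\begin{equation}\label{eqn:cov}
\EE\bigl[G(T_lX)J(X)\bigr]=\EE\,G(X),\qquad J(x)=\frac{\pi(T_lx)}{\pi(x)}\det\bigl(I+l\Lambda H(x)\bigr).
\end{equation}

\emph{The weight.} Integrating $S$ along the step gives the exact identity
\[
V(T_lx)-V(x)=\int_0^lS(T_sx)^\top v(x)\,ds=l\bigl(\tr\Lambda+U(x)\bigr)+\int_0^l\Gamma_x(s)\,ds .
\]
Let $M=\Lambda^{1/2}H\Lambda^{1/2}$, so that $\det(I+l\Lambda H)=\det(I+lM)$. We have $\norm M\leq\eps$ and $\tr M=\tr\Lambda-D$. Since $0\preceq\Lambda-M\preceq2\eps I$, we also have $\norm{\Lambda-M}_F^2\leq2\eps D$. Therefore, uniformly where $D$ is bounded,
\[
\log\det(I+lM)=l\tr M-\frac{l^2}2\norm M_F^2+O(\eps\norm M_F^2)=l(\tr\Lambda-D)-\frac{l^2}2+o(1).
\]
In all cases $\log\det(I+lM)\leq l\tr\Lambda$. Hence, almost everywhere,
\begin{align}
J(x)&=(1+o(1))\,w_l(\Gamma_x,Y(x))\quad\text{uniformly where $D$ is bounded},\label{eqn:J1}\\
J(x)&\leq\exp\Bigl(-lU(x)-\int_0^l\Gamma_x(s)\,ds\Bigr).\label{eqn:J2}
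\end{align}

\emph{The path.} Let $\Delta=S(T_lx)-S(x)$, so that $\norm\Delta\leq l\norm{v(x)}$. Then
\[
U(T_lx)=\Gamma_x(l)+\tfrac12\Delta^\top\Lambda\Delta,\qquad v(T_lx)=v(x)+\Lambda\Delta,\qquad T_sT_lx=T_{l+s}x+s\Lambda\Delta .
\]
Substituting these into the definition of $\Gamma_{T_lx}(s)$ shows that
\begin{equation}\label{eqn:shift}
\Gamma_{T_lx}(s)=\Gamma_x(l+s)+O(\eps)\quad\text{uniformly for bounded $s$ and $\norm{v(x)}$}.
\end{equation}

\emph{The limit.} Let $F$ be bounded and Lipschitz for the usual metric of locally uniform convergence, and suppose that $F(\Gamma)=0$ whenever $\abs{\Gamma(0)}>C$. Take $G(x)=F(\Gamma_x)\one_{\{\norm{v(x)}\leq2\}}$ in \eqref{eqn:cov}. The right side converges to $\int F\,dQ$.

If $G(T_lx)\neq0$ and $n$ is large, then $\norm{v(x)}\leq3$ and $\abs{\Gamma_x(l)}\leq C+1$. So $\Gamma_x$ is bounded on $[0,l]$, and by \eqref{eqn:J2} the variables $G(T_lX)J(X)$ are uniformly bounded. By \eqref{eqn:J1}, \eqref{eqn:shift} and Lemma \ref{lem:tight}, they differ from
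\[
F(\sigma_l\Gamma_X)\,w_l(\Gamma_X,Y(X))
\]
by a term tending to $0$ in probability. This last expression is a function of the triple in Lemma \ref{lem:tight}. It is continuous at triples with $U$ and $D$ finite, and it vanishes near triples with $U=-\infty$. By the continuous mapping theorem and bounded convergence, the left side of \eqref{eqn:cov} converges to the left side of \eqref{eqn:tilt}.

As functionals of $F$, both sides of \eqref{eqn:tilt} are measures which are finite on each set $\{\abs{\Gamma(0)}\leq C\}$. The test functions just used determine such measures.
\end{proof}

\subsection{Every Limit Is a Mixture of Profiles}
The variable $Y$ involves the Hessian, which has no assumed continuity, so we did not track it through the gradient step. The next lemma recovers its behaviour from \eqref{eqn:tilt} alone.

\begin{lemma}[The position $Y$ moves at unit speed]\label{lem:upgrade}
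For $l\geq0$, let $Q_l$ be the image of the measure $w_lQ$ under $(\Gamma,Y)\mapsto(\sigma_l\Gamma,Y+l)$. Then $Q_l=Q$.
\end{lemma}
\begin{proof}
Let $s\geq0$ and $F\geq0$. By \eqref{eqn:cocycle} and two applications of Lemma \ref{lem:tilt},
\[
\int F(\sigma_s\Gamma)\,w_s\,dQ_l=\int F(\sigma_{l+s}\Gamma)\,w_{l+s}\,dQ=\int F\,dQ=\int F(\sigma_s\Gamma)\,w_s\,dQ .
\]
The shift $\sigma_s$ is invertible, and $w_s$ is $e^{-sY}$ times a positive function of $\Gamma$. Since $F$ is arbitrary, it follows that for every Borel set $E\subset C(\RR)$,
\[
\int\one_E(\Gamma)\,e^{-sY}\,dQ_l=\int\one_E(\Gamma)\,e^{-sY}\,dQ\qquad\text{for all }s\geq0 .
\]
If $E\subset\{\abs{\Gamma(0)}\leq C\}$, then the right side is finite, because $Y\geq\Gamma(0)$ under $Q$. Uniqueness of Laplace transforms gives $Q_l=Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(a)]
Change coordinates from $(\Gamma,Y)$ to $(g,Y)$, where $g=\sigma_{-Y}\Gamma$. Then $U=g(Y)$. In these coordinates the map in Lemma \ref{lem:upgrade} is $(g,Y)\mapsto(g,Y+l)$, and
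\[
w_l=\frac{p_g(Y+l)}{p_g(Y)} .
\]
So Lemma \ref{lem:upgrade} says that the measure $p_g(y)^{-1}Q(dg,dy)$ is invariant under positive translations of $y$, and hence under all translations of $y$. It is finite on each set $\{\abs{g(0)}\leq C,\ \abs y\leq C\}$, since $g$ is $1$-Lipschitz. By uniqueness of Lebesgue measure,
\[
Q(dg,dy)=\mu_0(dg)\,p_g(y)\,dy
\]
for a $\sigma$-finite measure $\mu_0$ on the $1$-Lipschitz functions.

Since $Q$ is finite, $p_g$ is integrable for $\mu_0$-almost every $g$. Since $g(Y)\leq Y$ under $Q$ and $p_g>0$, continuity shows that $\mu_0$-almost every $g$ satisfies $g(y)\leq y$ for all $y$. Thus $\mu_0$ is carried by $\Gg$. On $\RR$, the limit law of $U=g(Y)$ is $\int\nu_g\,\mu(dg)$ with $\mu(dg)=(\int p_g)\,\mu_0(dg)$. By Lemma \ref{lem:tight}, the remaining mass is at $-\infty$.
\end{proof}

\subsection{Every Mixture of Profiles Is a Limit}
Call a law \emph{attainable} if it is the limit law of $U_n$ for some densities $\pi_n$ satisfying (A1) with $L=1$. The sequence $(\Lambda_n)$ is fixed here. By a diagonal argument, the set of attainable laws is weakly closed.

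The construction tilts a Gaussian by a convex function of its quadratic form. One slowly varying coordinate selects the profile.

\begin{lemma}[Tilted Gaussian targets]\label{lem:construct}
Let $\Psi(y,w)$ be a smooth function on $\RR^2$ with bounded first and second derivatives. Suppose that $\Psi(y,w)\leq C(1+\abs y)$, $\Psi_y\geq0$, and $0\leq\Psi_{yy}\leq\kappa$ for some $\kappa<2$. Let $(Y,W)$ have density proportional to $\exp(-y^2-w^2/2+\Psi(y,w))$. Then the law of $Y-\Psi_y(Y,W)$ is attainable.
\end{lemma}
\begin{proof}
Rotate so that $\Lambda$ is diagonal. Write $\Lambda=\Lambda_0\oplus\lambda$, and write points as $(x,z)\in\RR^{k-1}\times\RR$. Fix $\beta>1$ with $\kappa\beta^2<2$, and set
\[
q(x)=\tfrac12(x^\top\Lambda_0x-\tr\Lambda_0),\qquad\tilde q(x)=\inf_h\bigl(q(x-h)+\beta\norm h\bigr).
\]
The function $\tilde q$ is convex and $\beta$-Lipschitz, and $\tilde q-\eps\norm\cdot^2/2$ is concave. So $\grad\tilde q$ is Lipschitz and $0\preceq\grad^2\tilde q\preceq\eps I$. Also $\tilde q\leq q$, with equality where $\norm{\Lambda_0x}\leq\beta$. Up to an additive normalising constant, define
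\[
V(x,z)=\tfrac12\norm x^2+\tfrac12w^2-\Psi(\tilde q(x),w),\qquad w=z/k .
\]
The block of its Hessian in the variable $x$ is
\[
I-\Psi_y\grad^2\tilde q-\Psi_{yy}\grad\tilde q\,\grad\tilde q^\top,
\]
which lies between $-I$ and $I$ for large $n$. The other blocks have operator norm $O(1/k)$. So $\grad V$ is Lipschitz with a constant $L_n=1+O(1/k)$.

Suppose first that $(x,w)$ is standard Gaussian. Since $\norm{\Lambda_0}\to0$ and $\norm{\Lambda_0}_F\to1$, Lyapunov's central limit theorem shows that $q$ converges in law to $\Nn(0,1/2)$. Also $\norm{\Lambda_0x}^2\to1$ in probability, since its variance is at most $2\eps^2$. Finally $\EE e^{cq}\leq e^{c^2/2}$ whenever $\abs c\eps\leq1/2$. As $\Psi(\tilde q,w)\leq\Psi(q,w)\leq C(1+\abs q)$, the weights $e^{\Psi(\tilde q,w)}$ are uniformly integrable for large $n$, and their means converge to a positive limit.

It follows that $e^{-V}$ can be normalised. Under the resulting density, $(q,w)$ converges in law to $(Y,W)$, and we still have $\norm{\Lambda_0x}^2\to1$ in probability. So with probability tending to one,
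\[
S=\bigl(x-\Psi_y\Lambda_0x,\ (w-\Psi_w)/k\bigr),
\]
where the derivatives of $\Psi$ are evaluated at $(q,w)$. Since $\lambda\leq\eps$ and $x^\top\Lambda_0^3x\leq\eps\norm{\Lambda_0x}^2$,
\[
U=q-\Psi_y\norm{\Lambda_0x}^2+\tfrac12\Psi_y^2\,x^\top\Lambda_0^3x+o_\PP(1)=q-\Psi_y(q,w)+o_\PP(1).
\]
Rescaling to make the Lipschitz constant $1$ divides $S^\top\Lambda S$ by $L_n$. This changes $U$ by $O(1/k)(\sqrt k+\abs U)=o_\PP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(b)]
The law $\delta_{-\infty}$ is the limit of $\nu_g$ for $g(y)=y-c$ as $c\to\infty$. Any mixture is a weak limit of finite mixtures. So it suffices to attain $\sum_{j=1}^m\alpha_j\nu_{g_j}$, with $g_j\in\Gg$ and positive weights $\alpha_j$ summing to $1$.

Let $\varphi_j(y)=y-g_j(y)$. This function is non-negative, non-decreasing and $2$-Lipschitz, and $p_{g_j}(y)=\exp(-y^2+\int_0^y\varphi_j)$. We make two approximations, each justified by dominated convergence.

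First, replace $\varphi_j$ by $(1-1/i)(\varphi_j\wedge i)$ with $i$ large. The new unnormalised densities are dominated by $p_{g_j}(y)\vee e^{-y^2}$. So we may assume that all $\varphi_j$ are bounded by a common constant $C$ and are $\kappa$-Lipschitz for some $\kappa\in[1,2)$.

Second, replace $\varphi_j$ by a mollification of
\[
\bigl(\varphi_j(y)\wedge(y+i)_+\bigr)\vee\bigl((y-i)\wedge C\bigr),
\]
with $i$ large and the mollification width small. Now the densities are dominated by $e^{-y^2+C\abs y}$. So we may also assume that each $\varphi_j$ is smooth, equals $0$ near $-\infty$, and equals $C$ near $+\infty$.

Let $\Psi_j$ be the primitive of $\varphi_j$ with $\int e^{-y^2+\Psi_j(y)}dy=1$. The differences $\Psi_j-\Psi_1$ are bounded. Partition $\RR$ into intervals $I_j$ of standard Gaussian measure $\alpha_j$. If $(\chi_j)_{j\leq m}$ is a smooth partition of unity whose derivatives have compact support, then
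\[
\Psi(y,w)=\sum_{j=1}^m\chi_j(w)\Psi_j(y)
\]
satisfies the hypotheses of Lemma \ref{lem:construct}. As $\chi_j\to\one_{I_j}$ almost everywhere, the resulting attainable laws converge to $\sum_j\alpha_j\nu_{g_j}$, again by dominated convergence.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:known}]
Concavity gives the tangent Gaussian minorant of \citet[Lemma 4.10]{negrea2019},
\begin{equation}\label{eqn:minorant}
\pi(x+h)\geq\pi(x)\exp\bigl(-h^\top S(x)-\norm h^2/2\bigr).
\end{equation}
(a) Average \eqref{eqn:minorant} over $\norm h\leq1$ and apply Jensen's inequality. This bounds $\pi(x)$ by a constant multiple of $\PP(\norm{X-x}\leq1)$, which tends to $0$ as $\norm x\to\infty$.

(b) Integrate \eqref{eqn:minorant} over $x$, and replace $h$ by $-h$.

(c) As in \citet{hsu2012}, average (b) over $h\sim\Nn(0,M)$ to get $\EE\exp(S^\top MS/2)\leq\det(I-M)^{-1/2}$. Then use $-\log(1-s)\leq s+s^2$ for $0\leq s\leq1/2$.

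(d) The field $\pi F$ is locally Lipschitz and integrable, and its divergence $\pi(\divergence F-S^\top F)$ is integrable. Let $\chi$ be a smooth compactly supported function equal to $1$ near the origin. Integrate the divergence against $\chi(x/\rho)$ and let $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:line}]
Write $\tau(s)=\int_{(s,\infty)}v\,\nu(dv)$. Suppose that $\nu$ is the law of $S(X)$ under (A1). By Proposition \ref{prop:known}(b) and (d), it has mean zero. Let $f\in C^1(\RR)$ be non-decreasing, with $f'$ compactly supported. By Fubini's theorem and Proposition \ref{prop:known}(d),
\[
\int f'(s)\tau(s)\,ds=\EE[Sf(S)]=\EE[f'(S)H]\leq\int f'\,d\nu .
\]
This is \eqref{eqn:line}.

Conversely, let $\nu\neq\delta_0$ have mean zero and satisfy \eqref{eqn:line}. Let $q$ be its quantile function, and put $\iota(p)=\int_p^1q$. The function $\iota$ is concave, vanishes at $0$ and $1$, and is positive in between. Also $\tau(s)=\iota(\nu((-\infty,s]))$. So for $0<p<p'<1$,
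\[
p'-p\geq\nu\bigl((q(p),q(p'))\bigr)\geq\bigl(q(p')-q(p)\bigr)\min_{[p,p']}\iota .
\]
Hence $q$ is locally Lipschitz, with $0\leq q'\iota\leq1$ almost everywhere.

Let $x(p)=\int_{1/2}^p1/\iota$, and let $X$ be the image under $x$ of a uniform variable on $(0,1)$. On the open interval $x((0,1))$, the density of $X$ is given by $\pi(x(p))=\iota(p)$. Therefore $S(x(p))=q(p)$, so $S(X)$ has law $\nu$ and $0\leq V''\leq1$ almost everywhere. At both ends of the interval $V\to\infty$. This is impossible at a finite endpoint when $V'$ is Lipschitz, so the interval is all of $\RR$.
\end{proof}

\end{document}
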